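# Exact Thresholds and Minimax Weights for Multi-weight Matrix Completion with Subspace Prior Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-weight nuclear norm minimization completes a low-rank matrix using prior row and column subspaces, with one weight for each principal angle. We ask which sampling rate suffices for every matrix consistent with this prior information, and which weights make that rate smallest. The priors are assumed incoherent, but the matrix need not be. We find two sharp thresholds in closed form: one for a matrix fixed in advance, and one for all consistent matrices at once. Multiple weights never improve on a single weight per side. The minimax weights lie outside the customary range $[0,1]$, because the prior directions should be penalized rather than favored. If $\theta$ and $\phi$ are the largest principal angles on the two sides, the optimal sampling odds are $\tan\theta\tan\phi$ and $(\tan\theta+\tan\phi)^2$, respectively. We also find the threshold at which the observations identify every consistent matrix.

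## I. Introduction

In matrix completion, each entry of a low-rank matrix $X\in\mathbb R^{n\times n}$ is revealed independently with probability $p$. Let $\Omega$ be the revealed set, and let $\mathcal R_\Omega(Z)$ equal $Z/p$ on $\Omega$ and zero elsewhere. The data $Y$ satisfy $\|Y-\mathcal R_\Omega(X)\|_F\le e$.

Suppose that estimates of the column and row spaces of $X$ are available, with orthonormal bases $\tilde U,\tilde V\in\mathbb R^{n\times k}$. Fazael Ardakani, Rahmani and Daei [1] proposed to solve

$$\min_Z\ \|Q_uZQ_v\|_*\quad\text{s.t.}\quad\|Y-\mathcal R_\Omega(Z)\|_F\le e,\tag{1}$$

where

$$Q_u=\tilde U\Lambda\tilde U^T+P,\quad Q_v=\tilde V\Gamma\tilde V^T+P',\quad P=I-\tilde U\tilde U^T,\quad P'=I-\tilde V\tilde V^T.$$

The diagonal matrices $\Lambda,\Gamma$ hold the weights. In [1] they lie in $[0,1]$ and are chosen from the principal angles between the true and prior subspaces, by minimizing a sufficient sampling rate.

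That rate also involves the coherence of $X$. The user can compute the coherence of the priors but not that of $X$, and a subspace close to an incoherent one can be very coherent. This suggests a minimax question:

*Given only the priors and the principal angles, which sampling rate makes (1) succeed for every consistent matrix, and which weights minimize it?*

### A. Contributions

We answer the question for two types of guarantee. A *weak* guarantee covers each consistent matrix chosen before $\Omega$. A *strong* guarantee covers all consistent matrices with the same $\Omega$. If $\theta\ge\phi$ are the largest principal angles on the two sides, the thresholds are as follows.

| Guarantee | No weights ($\theta+\phi<90^\circ$) | Infimum over all weights |
|---|---|---|
| Weak | $p=\sin^2\theta/\cos^2\phi$ | $\frac p{1-p}=\tan\theta\tan\phi$ |
| Strong | $p=\sin^2(\theta+\phi)$ | $\frac p{1-p}=(\tan\theta+\tan\phi)^2$ |

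These entries follow from formulas that give the dependence on the weights. The formulas have three further consequences.

1. A single weight per side is as good as any number of weights.
2. Within $(0,1]$, using no weights is optimal for the strong guarantee. It is also optimal for the weak guarantee when $\theta=\phi$.
3. If $\theta+\phi\ge90^\circ$, weights in $(0,1]$ fail at every fixed $p<1$, whereas large weights succeed.

We also show that, when the priors have the same dimension as the rank, all consistent matrices become identifiable at $p=\sin^2\theta$. The results allow vanishing angles, growing rank and sampling rates down to $\mathrm{polylog}(n)/n$. The recovery guarantees include stability to noise.

### B. Prior Arts and Key Differences

The single-weight program is due to Aravkin et al. [3]. The closest works to ours are its analysis by Eftekhari, Yang and Wakin [2] and the extension to multiple weights in [1]. Both give sufficient conditions, with unspecified constants, in terms of the coherence of $X$.

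For the unweighted program of [4], the order-optimal coherence bound was recently obtained by Yan et al. [5] and Hariri [6]. As explained in Section II, none of these bounds covers our class at fixed angles.

López [7] gives conditions in terms of the coherence of the prior for a related program. His error bounds do not vanish when the prior is inexact. Daei, Amini and Haddadi [8] optimize the weights for Gaussian measurements, where coherence plays no role.

Bhojanapalli and Jain [9] use one sampling pattern to recover all matrices that satisfy a strong incoherence condition. Our strong guarantee includes coherent matrices. The idea of using weights to make a matrix less coherent appears, for diagonal weight matrices, in [10], [11].

The terms weak and strong threshold are borrowed from Donoho and Tanner [12]. Our proofs use a null space condition in the manner of [13], the golfing scheme of Gross [14], and Parrott's completion theorem [15], [16]. The main new ingredient is a null space inequality with a sharp constant (Lemma 2).

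### C. Outline and Notations

Section II defines the class of consistent matrices. Section III states the results, Section IV evaluates them, and Section V concludes. The proofs are in the appendices.

We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\|\cdot\|_{2\to\infty}$ for the largest row norm. The entrywise product is $\circ$, and $\mathbf e_i$ is a canonical vector. Matrix error terms are in spectral norm unless stated otherwise. "With high probability" (w.h.p.) means with probability $1-O(1/n)$.

## II. Consistent Matrices and Coherence-Based Guarantees

Fix $r\le k$, and let $\tilde U_r,\tilde V_r$ consist of the first $r$ columns of $\tilde U,\tilde V$. Let $\theta_u,\theta_v\in[0,\pi/2)^r$ be non-increasing, with positive first entries. Functions of these vectors are read as diagonal matrices.

**Definition 1.** The class $\mathcal M$ consists of all matrices

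$$(\tilde U_r+E)\,C\,(\tilde V_r+F)^T,\qquad C\in\mathbb R^{r\times r},$$

such that

$$\tilde U^TE=0,\quad\tilde V^TF=0,\quad E^TE\preceq\tan^2\theta_u,\quad F^TF\preceq\tan^2\theta_v.$$

A member is *exact* if $C$ is invertible and both inequalities are equalities.

The exact members form the model of [1]: their principal angles are $\theta_u,\theta_v$, and the columns of $\tilde U_r,\tilde V_r$ are principal vectors. The definition also covers unknown principal vectors. If $k=r$ and each angle vector is constant, then $\mathcal M$ is the set of all matrices whose column and row spaces lie within the given angles of the priors.

**Definition 2.** Program (1) is *stable at $X_0$* if, for every $X$ and all $Y,e$ with $\|Y-\mathcal R_\Omega(X)\|_F\le e$, every solution $\hat X$ satisfies

$$\|\hat X-X\|_*=O\!\left(\frac{\|X-X_0\|_*}{\sqrt p}+e\sqrt{pn}\right).\tag{2}$$

It *fails at $X_0$* if $X_0$ is not a solution when $Y=\mathcal R_\Omega(X_0)$ and $e=0$.

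Stability implies exact recovery of $X_0$ from noiseless data. Inequality (2) is the error bound stated in [1], [2], with the nuclear norm in place of the Frobenius norm on the left.

Let $\ell(X)$ be the largest diagonal entry of the projections onto the column and row spaces of $X$. The conditions in [1], [2], [5], [6] all require at least $p\gtrsim\ell(X)\log n$. The columns of $E$ may be concentrated, so $\mathcal M$ contains matrices with $\ell(X)\approx\sin^2\theta_u(1)$. For fixed angles and large $n$, these conditions therefore hold for no $p<1$.

## III. Exact Thresholds for Non-Uniform Weighting

Define

$$s=\tan\theta_u(1),\quad t=\tan\theta_v(1),\quad\lambda=\Lambda_{11},\quad\gamma=\Gamma_{11},\quad a=\frac s\lambda,\quad b=\frac t\gamma,\quad\tau=\sqrt{\frac p{1-p}}.$$

Let $m=n\max\{\|\tilde U\|_{2\to\infty}^2,\|\tilde V\|_{2\to\infty}^2\}$. This is $k$ times the coherence of the priors, so $m\ge k$.

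**Assumption.** Fix $\kappa>1$ and $\delta\in(0,1)$. Everything else may depend on $n$. All weights lie in $[1/\kappa,\kappa]$, we have $s,t\le\kappa$ and $p\le1-1/\kappa$, and

$$\varepsilon:=\left(\frac{m^5\log^2n}{np}\right)^{1/4}\longrightarrow0.$$

Implied constants, and positive constants denoted by $c$, depend only on $\kappa$ and $\delta$. All statements are for large $n$.

We call the weights *regular* if, for all $i\le r$,

$$\Lambda_{ii}\le\lambda,\quad\frac{\tan\theta_u(i)}{\Lambda_{ii}}\le a,\quad\Gamma_{ii}\le\gamma,\quad\frac{\tan\theta_v(i)}{\Gamma_{ii}}\le b.$$

Single weights $\Lambda=\lambda I$, $\Gamma=\gamma I$ are regular. So are weights that increase with the angle no faster than its tangent. The last $k-r$ weights play no part in this condition.

For $ab<1$, set

$$\tau_{\rm w}=\frac{\max\{a\gamma\sqrt{1+b^2},\ b\lambda\sqrt{1+a^2}\}}{\sqrt{1-a^2b^2}},\qquad\tau_{\rm s}=\max\{\lambda,\gamma\}\,\frac{a+b}{1-ab}.\tag{3}$$

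For $ab\ge1$, set $\tau_{\rm w}=\tau_{\rm s}=\infty$.

**Theorem 1 (weak threshold).**

(i) If the weights are regular and $\tau\ge(1+\delta)\tau_{\rm w}$, then for each fixed $X_0\in\mathcal M$, program (1) is stable at $X_0$ w.h.p.

(ii) For arbitrary weights, if $\tau\le(1-\delta)\tau_{\rm w}$, then there is a fixed exact member of $\mathcal M$ at which (1) fails with probability at least $1-p-O(1/n)$.

*Proof.* See Appendix B.

**Theorem 2 (strong threshold).**

(i) If the weights are regular and $\tau\ge(1+\delta)\tau_{\rm s}$, then w.h.p. program (1) is stable at all $X_0\in\mathcal M$ simultaneously.

(ii) For arbitrary weights, if $\tau\le(1-\delta)\tau_{\rm s}$, then w.h.p. it fails at some exact member of $\mathcal M$.

*Proof.* See Appendix C.

**Theorem 3 (identifiability).** If $\tau\ge(1+\delta)\max\{s,t\}$, then w.h.p. no two distinct members of $\mathcal M$ agree on $\Omega$. If $k=r$ and $\tau\le(1-\delta)\max\{s,t\}$, then w.h.p. two distinct members do agree on $\Omega$.

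*Proof.* See Appendix D.

**Corollary 1 (minimax weights).**

(a) No weights have a lower weak or strong threshold than the single weights $\Lambda_{11}I$, $\Gamma_{11}I$.

(b) Multiplying $\lambda$ and $\gamma$ by a common factor larger than one strictly lowers each finite threshold. Moreover,

$$\inf_{\lambda,\gamma>0}\tau_{\rm w}=\sqrt{st},\qquad\inf_{\lambda,\gamma>0}\tau_{\rm s}=s+t.$$

The infima are approached as $\lambda,\gamma\to\infty$, with $\lambda^2/\gamma^2=s/t$ for the first and $\lambda=\gamma$ for the second.

(c) Among $\lambda,\gamma\in(0,1]$, the choice $\lambda=\gamma=1$ minimizes $\tau_{\rm s}$. If $s=t$, it also minimizes $\tau_{\rm w}$. In both cases it is the only minimizer when $st<1$.

*Proof.* The lower bounds in Theorems 1 and 2 depend on the weights only through $\lambda,\gamma$, and single weights attain them. This gives (a).

A common scaling leaves $a\gamma$, $b\lambda$ and $\max\{\lambda,\gamma\}(a+b)$ unchanged, while $a$ and $b$ decrease to zero. Also $(a\gamma)(b\lambda)=st$ and $\max\{\lambda,\gamma\}(a+b)\ge s+t$. This gives (b).

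For (c), use $a\ge s$ and $b\ge t$ in the following bounds, valid for $ab<1$:

$$\tau_{\rm s}\ge\frac{s+t}{1-ab},\qquad\tau_{\rm w}^2\ge\frac{st\sqrt{(1+a^2)(1+b^2)}}{1-a^2b^2}.\qquad\blacksquare$$

**Remark 1 (why large weights help).** With single weights, the largest angles between $Q_uXQ_v$ and the priors are $\arctan a$ and $\arctan b$ for an exact member $X$. Small weights shrink the part of $X$ that is known to be incoherent, and so emphasize the part that may be concentrated. Large weights do the opposite.

**Remark 2 (scope).** These are worst-case results. They do not contradict the gains that [1], [2] observe with small weights on randomly generated instances. For weights that are not regular we prove only the lower bounds, which is all that Corollary 1 needs. In part (b), the limit $n\to\infty$ is taken before the weights grow.

## IV. Numerical Results

The table evaluates (3) when both largest angles equal $\theta$ and $\lambda=\gamma$. No simulation is involved. Each cell gives the weak and strong critical values of $p$, and the value 1 means that no fixed $p<1$ suffices.

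| $\theta$ | $\lambda=1/2$ | $\lambda=1$ | $\lambda=2$ | $\lambda\to\infty$ |
|---|---|---|---|---|
| $20^\circ$ | 0.22, 0.71 | 0.13, 0.41 | 0.12, 0.36 | 0.12, 0.35 |
| $30^\circ$ | 1, 1 | 0.33, 0.75 | 0.27, 0.61 | 0.25, 0.57 |
| $45^\circ$ | 1, 1 | 1, 1 | 0.57, 0.88 | 0.50, 0.80 |

The logarithmic factor in the sampling bounds of [1], [2] is minimized by $\lambda^2=\sin\theta/(1+\sin\theta)$; see [2, Remark 5]. This choice gives $ab=\sin\theta/(1-\sin\theta)$. At $30^\circ$ it therefore fails at every fixed $p<1$, while the unweighted program has weak threshold $1/3$.

## V. Conclusion

We determined the minimax sampling rate of multi-weight matrix completion with incoherent priors. It depends only on the largest principal angle on each side, and it is approached by single weights larger than one. For the strong guarantee with $k=r$, the optimal sampling odds are at most four times the identifiability limit. We leave open whether another convex program closes this gap.

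## Appendix A. Required Lemmas and Background

### A. The Sampling Pattern

Let $\chi_{ij}$ be the indicator of $(i,j)\in\Omega$, and let $\Xi$ have entries $\xi_{ij}=(\chi_{ij}-p)/\sqrt{p(1-p)}$. These are centered, have variance one, and are $O(1/\tau)$. Note that $\tau\asymp\sqrt p$ and $\tau\le\sqrt\kappa$.

Call $H$ *null* if it vanishes on $\Omega$. Since $\mathcal R_\Omega(A)=A+\tau^{-1}\Xi\circ A$, every null $H$ satisfies

$$\tau\langle A,H\rangle=-\langle\Xi\circ A,H\rangle\quad\text{for all }A.\tag{4}$$

Duality of the spectral and nuclear norms gives

$$|x^T(\Xi\circ(AB^T))y|\le\|\Xi\|\,\|\mathrm{diag}(x)A\|_F\,\|\mathrm{diag}(y)B\|_F.\tag{5}$$

In particular, $\|\Xi\circ(AB^T)\|\le\|\Xi\|\|A\|_{2\to\infty}\|B\|_{2\to\infty}$.

For $G\in\mathbb R^{n\times k}$, define

$$\mathcal S(G)=\Xi\circ(G\tilde V^T),\qquad\mathcal S'(G)=\Xi\circ(\tilde UG^T).$$

Lemmas 1–3 are proved in Appendix E.

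**Lemma 1.** Fix a deterministic orthogonal projection $\Pi'$ of rank $O(m/\varepsilon^2)$. W.h.p., $\|\Xi\|=O(\sqrt n\log n)$, and the following hold for all $G,G'$ of norm at most one.

(a) $\|\mathcal S(G)\|\le\|G\|_{2\to\infty}+O(\varepsilon)$.

(b) $\|\mathcal S(G)\tilde V\|+\|\tilde U^T\mathcal S(G)\|=O(\varepsilon\tau)$.

(c) Every column of $\mathcal S(G)$ has norm $O(m/(\tau\sqrt n))=O(\varepsilon^2m^{-3/2})$.

(d) $\|\mathcal S(G)+\mathcal S'(G')\|\le1+O(\varepsilon)$.

(e) $\|\mathcal S(G)\Pi'\|=O(\varepsilon)$.

The transposed statements hold for $\mathcal S'$.

For a matrix $H$, write

$$H_{11}=\tilde U^TH\tilde V,\quad H_{12}=\tilde U^THP',\quad H_{21}=PH\tilde V,\quad H_{22}=PHP',$$

and let $h_{ij}=\|H_{ij}\|_*$.

**Lemma 2.** W.h.p., every null $H$ satisfies

$$h_{11}=O(\varepsilon h_{22}),\qquad\tau(h_{12}+h_{21})\le(1+O(\varepsilon))h_{22},\qquad\tau\|H\|_*=O(h_{22}).\tag{6}$$

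Moreover, for all $\|G\|\le1$,

$$\begin{aligned}\tau\langle G,H_{21}\rangle&=-\langle\mathcal S(G),H_{22}\rangle+O(\varepsilon h_{22}),\\ \tau\langle G^T,H_{12}\rangle&=-\langle\mathcal S'(G),H_{22}\rangle+O(\varepsilon h_{22}).\end{aligned}\tag{7}$$

By scaling, (7) and parts (a), (b), (c), (e) of Lemma 1 apply whenever $\|G\|=O(1)$.

Let $\tilde u,\tilde v$ be the first columns of $\tilde U,\tilde V$. Call a vector $y$ *hidden* if $\mathbf e_1y^T$ is null.

**Lemma 3.** W.h.p. there is a hidden vector $\tilde v+\tau_1w$, where $w$ is a unit vector orthogonal to $\tilde V$, $w_1=O(\varepsilon)$, and $\tau_1=(1+O(\varepsilon))\tau$. For every $\tau_2\ge\tau_1$, there is also a hidden vector $\tilde v+\tau_2z$, where $z$ is a unit vector orthogonal to $\tilde V$.

### B. Constructing the Bases

Let the weights be regular, and let $X_0\in\mathcal M$ be represented as in Definition 1. Divide the $i$-th column of $E$ by $\Lambda_{ii}$ to obtain $\bar E$, and define $\bar F$ likewise. Then $\|\bar E\|\le a$ and $\|\bar F\|\le b$. Put

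$$C_u=(I+\bar E^T\bar E)^{-1/2},\qquad M_u=(I+\bar E\bar E^T)^{1/2},$$

$$U=(\tilde U_r+\bar E)C_u,\qquad U_\perp=(P-\tilde U_r\bar E^T)M_u^{-1}.$$

Define $C_v,M_v,V,V_\perp$ in the same way. Direct multiplication gives $U^TU=I$, $U^TU_\perp=0$ and $U_\perp^TU_\perp=P$. The column and row spaces of $Q_uX_0Q_v$ lie in the ranges of $U$ and $V$.

Let $\Lambda_1,\Gamma_1\in\mathbb R^{k\times r}$ consist of the first $r$ columns of $\Lambda,\Gamma$. By regularity, their norms are $\lambda$ and $\gamma$. Given $H$, set

$$K_{11}=\Lambda_1^TH_{11}\Gamma_1,\qquad K_{12}=\Lambda_1^TH_{12},\qquad K_{21}=H_{21}\Gamma_1,$$

$$N=H_{22}-\bar EK_{12}-K_{21}\bar F^T+\bar EK_{11}\bar F^T.\tag{8}$$

Then

$$\begin{aligned}D&:=U_\perp^TQ_uHQ_vV_\perp=M_u^{-1}NM_v^{-1},\\ D_0&:=U^TQ_uHQ_vV=C_u\big(K_{11}+\bar E^TK_{21}+K_{12}\bar F+\bar E^TH_{22}\bar F\big)C_v.\end{aligned}\tag{9}$$

**Lemma 4.** If every null $H$ satisfies (6) and

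$$\|D\|_*-\|D_0\|_*\ge c\,h_{22},\tag{10}$$

then (1) is stable at $X_0$.

*Proof.* Let $f(Z)=\|Q_uZQ_v\|_*$. The nuclear norm of a block matrix is at least the sum of the nuclear norms of its diagonal blocks. Hence, for null $H$,

$$f(X_0+H)\ge f(X_0)-\|D_0\|_*+\|D\|_*\ge f(X_0)+c\tau\|H\|_*.$$

Write $\hat X-X=H+H'$, with $H$ null and $H'$ supported on $\Omega$. Feasibility gives $\|H'\|_*\le\sqrt n\|H'\|_F\le2pe\sqrt n$. Since $f(\hat X)\le f(X)$,

$$f(X_0+H)\le f(X_0)+2f(X-X_0)+f(H').$$

The two displays and $f\le\kappa^2\|\cdot\|_*$ give (2). $\blacksquare$

### C. Test Matrices

Now let the weights be arbitrary. Put

$$x=P\mathbf e_1/\|P\mathbf e_1\|,\qquad x'=P'\mathbf e_1/\|P'\mathbf e_1\|.$$

Since $\sqrt{m/n}=O(\varepsilon\tau)$, we have $Q_u\mathbf e_1=x+O(\varepsilon\tau)$ and $Q_v\mathbf e_1=x'+O(\varepsilon\tau)$.

For a unit vector $z$ orthogonal to $\tilde V$, let $X(z)$ be an exact member of $\mathcal M$ with $C=I$, in which the first columns of $E,F$ are $sx,tz$. Then $Q_uX(z)Q_v$ is a sum of $r$ rank-one terms, with mutually orthogonal left factors and mutually orthogonal right factors. The unit factors of the first term are

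$$u=\frac{\tilde u+ax}{\sqrt{1+a^2}},\qquad v=\frac{\tilde v+bz}{\sqrt{1+b^2}}.$$

The other left factors are orthogonal to $x$.

**Lemma 5.** Suppose that $y$ is hidden, $Q_vy=y_0+O(\varepsilon\tau)$ with $\|y_0\|=O(1)$, and

$$d:=\mathrm{dist}(y_0,\mathbb Rv)-a\langle v,y_0\rangle\le-c\tau.$$

Then (1) fails at $X(z)$.

*Proof.* At a matrix with compact SVD $U_0\Sigma V_0^T$, the one-sided derivative of the nuclear norm in direction $A$ is

$$\langle U_0V_0^T,A\rangle+\|(I-U_0U_0^T)A(I-V_0V_0^T)\|_*.\tag{11}$$

This expression is Lipschitz in $A$ for the nuclear norm. Thus the derivative of the objective at $X(z)$ in the feasible direction $-\mathbf e_1y^T$ is at most

$$-\langle u,x\rangle\langle v,y_0\rangle+\mathrm{dist}(x,\mathbb Ru)\,\mathrm{dist}(y_0,\mathbb Rv)+O(\varepsilon\tau)=\frac d{\sqrt{1+a^2}}+O(\varepsilon\tau)<0.\qquad\blacksquare$$

## Appendix B. Proof of Theorem 1

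### A. Recovery

We verify (10). In this subsection we write $E,F$ for $\bar E,\bar F$. By (6), we may normalize a nonzero null $H$ so that $h_{22}=1$.

Let $\rho=ab$. The hypothesis gives $a,b=O(\tau)$. It also gives $1-\rho^2\ge c$, because $\tau^2\ge\tau_{\rm w}^2\ge\lambda\gamma\rho/(1-\rho^2)$. Define $\omega>0$ by

$$\omega^2=\rho^2+\frac{1-\rho^2}{1+\delta}.$$

Then $1-\omega\ge c$ and $\omega^2-\rho^2\ge c$.

Let $\mathcal I$ index the rows of $E$ with norm above $\varepsilon\tau$. Let $\Pi$ project onto the span of the columns of $E$ and the vectors $\mathbf e_i$, $i\in\mathcal I$. Define $\Pi'$ from $F$ in the same way. These projections are deterministic and have rank $O(m/\varepsilon^2)$. Lemma 1(e) therefore gives, uniformly for $\|G\|=O(1)$,

$$\|\mathcal S(G)\Pi'\|+\|\Pi\mathcal S'(G)\|=O(\varepsilon).\tag{12}$$

This is the only place where we use that $X_0$ is fixed in advance.

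Write $\Pi_\perp=I-\Pi$ and $\Pi'_\perp=I-\Pi'$. The matrix $M_u$ commutes with $\Pi$ and satisfies $\Pi_\perp M_u=\Pi_\perp$. The same holds for $M_v$ and $\Pi'$.

**Step 1: replacing $H_{22}$ by $N$.** We claim that (7) remains true with $N$ in place of $H_{22}$. By (8) and symmetry, it suffices to bound three terms.

- The term containing $K_{11}$ is $O(\varepsilon)$ by (6).
- By (12), $\|\mathcal S(G)F\|=O(\varepsilon\tau)$. Hence $\langle\mathcal S(G),K_{21}F^T\rangle=O(\varepsilon\tau h_{21})=O(\varepsilon)$.
- We have $\langle\mathcal S(G),EK_{12}\rangle=\tau\langle G_1^T,H_{12}\rangle$, where $G_1=\tau^{-1}\mathcal S(G)^TE\Lambda_1^T$. By Lemma 1(a),(c), $\|G_1\|=O(1)$ and $\|G_1\|_{2\to\infty}=O(\varepsilon)$. Applying (7) and Lemma 1(a) to $G_1$ shows that this term is $O(\varepsilon)$.

This proves the claim. Choosing $G$ to attain the nuclear norms gives $\tau(h_{12}+h_{21})=O(\|N\|_*+\varepsilon)$. By (8),

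$$1=h_{22}\le\|N\|_*+O(\tau)(h_{12}+h_{21})+O(\varepsilon)=O(\|N\|_*+\varepsilon).$$

Also $\|N\|_*=O(1)$ by (6) and (8). Consequently,

$$\|D\|_*\asymp\|N\|_*\asymp1.\tag{13}$$

**Step 2: expressing $\|D_0\|_*$ through $D$.** Substitute (8) into (9), and use $C_uE^T=E^TM_u^{-1}$ and $FC_v=M_v^{-1}F$. Up to $O(\varepsilon)$ in nuclear norm,

$$D_0=C_uE^TK_{21}C_v^{-1}+C_u^{-1}K_{12}FC_v+E^TDF.$$

Choose $S$ with $\|S\|\le1$ and $\langle S,D_0\rangle=\|D_0\|_*$. Set

$$G=\tau^{-1}EC_uSC_v^{-1}\Gamma_1^T,\qquad G'=\tau^{-1}FC_vS^TC_u^{-1}\Lambda_1^T,$$

and let $R=\mathcal S(G)$, $R'=\mathcal S'(G')$. Step 1 and $N=M_uDM_v$ give

$$\|D_0\|_*=\langle ESF^T-M_u(R+R')M_v,\ D\rangle+O(\varepsilon).$$

The rows of $G$ outside $\mathcal I$ have norm $O(\varepsilon)$, so $\|\Pi_\perp R\|=O(\varepsilon)$ by Lemma 1(a). Together with (12), this gives $R=\Pi R\Pi'_\perp+O(\varepsilon)$. Likewise, $R'=\Pi_\perp R'\Pi'+O(\varepsilon)$. Therefore

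$$\|D_0\|_*=\langle W_{11}+W_{12}+W_{21},D\rangle+O(\varepsilon),\tag{14}$$

where

$$W_{11}=ESF^T,\qquad W_{12}=-\Pi M_uR\Pi'_\perp,\qquad W_{21}=-\Pi_\perp R'M_v\Pi'.$$

These are three of the four blocks of a matrix partitioned by $\Pi$ and $\Pi'$.

We have $\|W_{11}\|\le\rho$. Since $\|M_u\|\le\sqrt{1+a^2}$ and $\|EC_u\|\le a/\sqrt{1+a^2}$, Lemma 1(a) gives

$$\|W_{12}\|\le\frac{a\gamma\sqrt{1+b^2}}\tau+O(\varepsilon)\le\frac{\sqrt{1-\rho^2}}{1+\delta}+O(\varepsilon)\le\sqrt{\omega^2-\rho^2}.$$

The same final bound holds for $W_{21}$. Thus the first block row and the first block column have norm at most $\omega$.

**Step 3: completing the fourth block.** We use Parrott's theorem in its explicit form [15], [16]. It states that if $\|W_{11}\|<\omega$ and the first block row and column have norm at most $\omega$, then the choice

$$W_{22}=-W_{21}W_{11}^T(\omega^2I-W_{11}W_{11}^T)^{-1}W_{12}$$

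gives a full block matrix of norm at most $\omega$. We show that $\langle W_{22},D\rangle=O(\varepsilon)$.

Since $W_{12}=-M_uR+O(\varepsilon)$ and $W_{21}=-R'M_v+O(\varepsilon)$, we have $W_{22}=R'\Psi R+O(\varepsilon)$ for a matrix $\Psi$ of norm $O(\rho)=O(\tau^2)$. By (8), $\Pi_\perp D\Pi'_\perp=\Pi_\perp H_{22}\Pi'_\perp$. Hence

$$\langle W_{22},D\rangle=\langle R'\Psi R,H_{22}\rangle+O(\varepsilon).$$

If $\tau\le\varepsilon$, this is $O(\varepsilon)$ at once. Otherwise, replace $H_{22}$ by $H$, which costs $O(\varepsilon)$ by Lemma 1(b) and (6). Then (4), (5) and Lemma 1(c) give

$$|\langle R'\Psi R,H\rangle|=O\!\left(\frac{\|\Xi\|}\tau\cdot\tau^2\cdot\frac{m^2}{\tau^2n}\cdot\|H\|_*\right)=O\!\left(\frac{m^2\log n}{\tau^2\sqrt n}\right)=O\!\left(\frac{\varepsilon^2}\tau\right)=O(\varepsilon).$$

Adding $W_{22}$ in (14) yields $\|D_0\|_*\le\omega\|D\|_*+O(\varepsilon)$. With (13), this proves (10), and Lemma 4 gives part (i).

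### B. Failure

By transposition, assume that $a\gamma\sqrt{1+b^2}\ge b\lambda\sqrt{1+a^2}$. Take the deterministic matrix $X(x')$.

With probability at least $1-p-O(1/n)$, the entry $(1,1)$ is unobserved and Lemma 3 holds. On this event, $y=\tilde v+\tau_1w+\eta\mathbf e_1$ is hidden for every $\eta$. With $\rho=ab$, choose

$$c_0=\frac1{32\kappa^3},\quad\rho_0=\min\{\rho,1-c_0\},\quad\nu=\frac{\rho_0}{\sqrt{1-\rho_0^2}},\quad\eta=t+\nu\tau\sqrt{1+b^2}.$$

Let $v_\perp=(x'-b\tilde v)/\sqrt{1+b^2}$. Then $Q_vy=y_0+O(\varepsilon\tau)$, where

$$y_0=\gamma\tilde v+\eta x'+\tau w=\big(\gamma\sqrt{1+b^2}+b\nu\tau\big)v+\nu\tau v_\perp+\tau w.$$

The vectors $v,v_\perp$ are orthonormal, and their inner products with $w$ are $O(\varepsilon)$. Thus

$$\begin{aligned}d&=\tau\big(\sqrt{1+\nu^2}-\rho\nu\big)-a\gamma\sqrt{1+b^2}+O(\varepsilon\tau)\\&\le\tau\sqrt{1-\rho_0^2}-a\gamma\sqrt{1+b^2}+O(\varepsilon\tau).\end{aligned}$$

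If $\rho\le1-c_0$, the hypothesis gives $d\le-\delta\sqrt{c_0}\,\tau+O(\varepsilon\tau)$. Otherwise,

$$a\gamma\sqrt{1+b^2}\ge\gamma\rho\ge\frac1{2\kappa},\qquad\tau\sqrt{1-\rho_0^2}\le\sqrt{2\kappa c_0}=\frac1{4\kappa}.$$

In both cases $d\le-c\tau$, and Lemma 5 gives part (ii). $\blacksquare$

## Appendix C. Proof of Theorem 2

### A. Recovery

Work on the event of Lemma 2, which does not depend on $X_0$. Write $a=\tan\alpha$ and $b=\tan\beta$. The hypothesis gives $\alpha+\beta<\pi/2$ and $\tan(\alpha+\beta)=O(1)$, so $\cos(\alpha+\beta)\ge c$.

The matrices $D,D_0$ are linear in $H_{22},K_{21},K_{12},K_{11}$. We treat these four contributions separately.

The contribution of $H_{22}$ to $D$ has nuclear norm at least $\cos\alpha\cos\beta\,h_{22}$. Its contribution to $D_0$ has nuclear norm at most $\sin\alpha\sin\beta\,h_{22}$.

Next, consider a term $gq^T$ in the SVD of $K_{21}$, with $g,q$ unit vectors. It contributes $-(M_u^{-1}g)(M_v^{-1}\bar Fq)^T$ to $D$ and $(C_u\bar E^Tg)(C_vq)^T$ to $D_0$. We have

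$$\|C_u\bar E^Tg\|^2+\|M_u^{-1}g\|^2=1,\qquad\|M_v^{-1}\bar Fq\|^2+\|C_vq\|^2=1.$$

The first norms in these identities equal $\sin\alpha'$ and $\sin\beta'$ for some $\alpha'\in[0,\alpha]$ and $\beta'\in[0,\beta]$. The two contributions therefore have total nuclear norm $\sin(\alpha'+\beta')\le\sin(\alpha+\beta)$.

Summing over the SVD, $K_{21}$ changes $\|D\|_*-\|D_0\|_*$ by at most $\sin(\alpha+\beta)\gamma h_{21}$. Similarly, $K_{12}$ changes it by at most $\sin(\alpha+\beta)\lambda h_{12}$, and $K_{11}$ by $O(h_{11})$. By (6),

$$\begin{aligned}\|D\|_*-\|D_0\|_*&\ge\cos(\alpha+\beta)h_{22}-\max\{\lambda,\gamma\}\sin(\alpha+\beta)(h_{12}+h_{21})-O(h_{11})\\&\ge\big[\cos(\alpha+\beta)(1-\tau_{\rm s}/\tau)-O(\varepsilon)\big]h_{22}.\end{aligned}$$

This proves (10) for every $X_0\in\mathcal M$, and Lemma 4 gives part (i).

### B. Failure

By transposition, assume that $\gamma\ge\lambda$. Whether or not $ab<1$, the hypothesis gives

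$$\tau(1-ab)\le(1-\delta)\gamma(a+b).\tag{15}$$

We also have $\gamma(a+b)\ge c\tau$. This follows from (15) if $ab\le1/2$, and from $a+b\ge1$ otherwise. Work on the event of Lemma 3.

Suppose first that $t\le\tau_1$. Take $z=w$, $y=\tilde v+\tau_1w$ and $y_0=Q_vy=\gamma\tilde v+\tau_1w$. Since $\gamma b=t\le\tau_1$,

$$\sqrt{1+b^2}\,d=(\tau_1-\gamma b)-a(\gamma+b\tau_1)\le-\delta\gamma(a+b)+O(\varepsilon\tau).$$

By Lemma 5, the program fails at $X(w)$.

Suppose next that $t>\tau_1$. Lemma 3 provides a hidden vector $y=\tilde v+tz$. For $X(z)$, the vector $Q_vy$ is exactly parallel to $v$. By (11), the derivatives in the directions $\pm\mathbf e_1y^T$ are

$$\pm\|Q_vy\|\,\langle u,Q_u\mathbf e_1\rangle=\pm\|Q_vy\|\,\frac{\lambda\langle\tilde u,\mathbf e_1\rangle+a\langle x,\mathbf e_1\rangle}{\sqrt{1+a^2}}.$$

Since $a\langle x,\mathbf e_1\rangle\ne0$, we can make the numerator nonzero by replacing $x$ with $-x$ in the definition of $X(z)$, if necessary. One of the two derivatives is then negative, so the program fails. $\blacksquare$

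## Appendix D. Proof of Theorem 3

Let two members of $\mathcal M$ have parameters $(E,C,F)$ and $(E',C',F')$, and let $H$ be their difference. Pad the parameters with zeros so that $C,C'$ are $k\times k$. Then

$$H_{11}=C-C',\quad H_{21}=EC-E'C',\quad H_{12}=CF^T-C'F'^T,\quad H_{22}=ECF^T-E'C'F'^T.$$

Expanding shows that

$$H_{22}=H_{21}F^T+E'H_{12}-E'H_{11}F^T.$$

If $H$ is null and $\tau\ge(1+\delta)\max\{s,t\}$, then (6) gives

$$h_{22}\le\max\{s,t\}(h_{12}+h_{21})+O(h_{11})\le\Big(\frac1{1+\delta}+O(\varepsilon)\Big)h_{22}.$$

Hence $h_{22}=0$, and $H=0$ by (6).

For the converse, assume by transposition that $t\ge s$. The hidden vector $y=\tilde v+\tau_1w$ has $\tau_1<t$. For $\eta\ne0$, the distinct matrices $\tilde uy^T$ and $(\tilde u+\eta\mathbf e_1)y^T$ agree on $\Omega$.

Both belong to $\mathcal M$ when $k=r$ and $\eta$ is small. Indeed, write $\tilde u+\eta\mathbf e_1=\tilde Uq+\eta P\mathbf e_1$. Take the first columns of $E,F$ to be $\eta P\mathbf e_1/q_1$ and $\tau_1w$, and all their other columns to be zero. Take $C=q\mathbf e_1^T$. Setting $\eta=0$ gives the first matrix. $\blacksquare$

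## Appendix E. Proofs of Lemmas 1–3

Put $\zeta=\log n\sqrt{m/(np)}$, so that $\varepsilon^2=m^2\zeta$. Let $\psi_j^T$ be the rows of $\tilde V$, and let $g_i^T$ be the rows of $G$.

### A. Proof of Lemma 1

We use the matrix Bernstein inequality [17, Theorem 1.6]. Suppose that $A_j$ are independent centered matrices, with dimensions at most $n$ and norms at most $L$. Suppose also that $\sum\mathbb EA_jA_j^T$ and $\sum\mathbb EA_j^TA_j$ have norm at most $\sigma^2$. Then $\|\sum A_j\|=O(\sigma\sqrt{\log n}+L\log n)$ with probability at least $1-n^{-10}$.

Taking $\sigma^2=n$ and $L=O(1/\tau)$ gives the bound on $\|\Xi\|$. W.h.p. we also have, for all $i,i'$,

$$\Big\|\sum_j\xi_{ij}\xi_{i'j}\psi_j\psi_j^T-1_{\{i=i'\}}I\Big\|=O(\zeta),\qquad\Big\|\sum_j\xi_{ij}\psi_j\psi_j^T\Big\|=O(\tau\zeta).\tag{16}$$

For the first bound, both $L$ and $\sigma^2$ are $O(m/(np))$. For the second, $L=O(m/(n\tau))$ and $\sigma^2\le m/n$.

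(a) The $(i,i')$ entry of $\mathcal S(G)\mathcal S(G)^T$ is $g_i^T(\sum_j\xi_{ij}\xi_{i'j}\psi_j\psi_j^T)g_{i'}$. By (16), this matrix differs from $\mathrm{diag}(\|g_i\|^2)$ by $O(\zeta\|G\|_F^2)=O(\varepsilon^2)$ in Frobenius norm.

(b) Row $i$ of $\mathcal S(G)\tilde V$ is $g_i^T\sum_j\xi_{ij}\psi_j\psi_j^T$. Hence $\|\mathcal S(G)\tilde V\|_F=O(\tau\zeta\sqrt k)$. By (5),

$$\|\tilde U^T\mathcal S(G)\|\le\|\Xi\|\sqrt k\,m/n=O(\tau m\zeta).$$

(c) The squared norm of column $j$ is $\sum_i\xi_{ij}^2\langle g_i,\psi_j\rangle^2=O(km/(\tau^2n))$.

(d) Let $\mathcal I,\mathcal J$ index the rows of $G,G'$ with norm above $\varepsilon$. Each set has at most $k/\varepsilon^2$ elements. By (a), deleting the rows of $\mathcal S(G)$ outside $\mathcal I$ changes it by $O(\varepsilon)$. By (c), so does deleting the columns in $\mathcal J$. The remainder is supported on $\mathcal I\times\mathcal J^c$.

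In the same way, $\mathcal S'(G')$ is within $O(\varepsilon)$ of a matrix supported on $\mathcal I^c\times\mathcal J$. The two remainders occupy disjoint rows and disjoint columns. The norm of their sum is the larger of their norms, which is at most $1+O(\varepsilon)$ by (a).

(e) Let $\varphi_j^T$ be the rows of an orthonormal basis of the range of $\Pi'$, which has dimension $k'=O(m/\varepsilon^2)$. Apply Bernstein's inequality to $\sum_j\xi_{ij}\psi_j\varphi_j^T$, with $L=O(\sqrt{m/(np)})$ and $\sigma^2\le k'm/n$. W.h.p. its norm is $O(\sqrt{k'}\zeta)$ for every $i$. Therefore

$$\|\mathcal S(G)\Pi'\|_F=O(\sqrt{kk'}\,\zeta)=O(\varepsilon).\qquad\blacksquare$$

### B. Proof of Lemma 2

Let $h=h_{22}+\tau\|H\|_*$. We first bound $h_{11}$ by golfing.

Define $\mathcal P_T(A)=A-PAP'$. Let $\mathcal R$ be the sampling operator for a rate $q\ge C_0m\log n/n$, where $C_0$ is a large absolute constant. By [18, Lemmas 3.1 and 3.2], every fixed $A=\mathcal P_T(A)$ satisfies, with probability $1-O(n^{-10})$,

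$$\|A-\mathcal P_T\mathcal RA\|_\infty\le\tfrac12\|A\|_\infty,\qquad\|\mathcal RA-A\|=O\big(\sqrt{n\log n/q}\big)\|A\|_\infty.$$

Represent $\Omega$ as the union of $\ell_0=\lceil\log_2n\rceil$ independent patterns of a common rate $q\ge p/\ell_0$, with operators $\mathcal R_\ell$. For $i,j\le k$, start from $A_0=\tilde U\mathbf e_i\mathbf e_j^T\tilde V^T$, which satisfies $\|A_0\|_\infty\le m/n$. Define

$$A_\ell=A_{\ell-1}-\mathcal P_T\mathcal R_\ell A_{\ell-1},\qquad B=\sum_{\ell=1}^{\ell_0}\mathcal R_\ell A_{\ell-1}.$$

Then $B$ is supported on $\Omega$, and $B=A_0-A_{\ell_0}+PBP'$. W.h.p., for all $i,j$,

$$\|A_{\ell_0}\|\le m/n,\qquad\|PBP'\|\le\sum_\ell\|\mathcal R_\ell A_{\ell-1}-A_{\ell-1}\|=O(\sqrt m\,\zeta).$$

Since $\langle B,H\rangle=0$, every entry of $H_{11}$ is $O(\sqrt m\,\zeta h_{22}+m\|H\|_*/n)$. Hence

$$h_{11}\le k^{3/2}\|H_{11}\|_\infty=O(\varepsilon h).$$

Next, apply (4) with $A=G\tilde V^T$. We have $\langle G\tilde V^T,H\rangle=\langle G,H_{21}\rangle+O(h_{11})$. By Lemma 1(b), $\langle\mathcal S(G),H-H_{22}\rangle=O(\varepsilon\tau\|H\|_*)$. This proves the first identity in (7) with error $O(\varepsilon h)$. The second follows by transposition.

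Choose $G,G'$ of norm at most one that attain $h_{21},h_{12}$, and add the two identities. By Lemma 1(d),

$$\tau(h_{12}+h_{21})\le h_{22}+O(\varepsilon h).$$

Since $\|H\|_*\le h_{11}+h_{12}+h_{21}+h_{22}$ and $\tau=O(1)$, we obtain $h\le O(h_{22})+O(\varepsilon h)$. Thus $h=O(h_{22})$, and (6) and (7) follow. $\blacksquare$

### C. Proof of Lemma 3

Let

$$\Delta=\mathrm{diag}\Big(\frac{1-\chi_{1j}}{1-p}\Big)=I-\tau\,\mathrm{diag}(\xi_{1j}).$$

By (16), $\tilde V^T\Delta\tilde V=I+O(\tau^2\zeta)$. The vector $y=\Delta\tilde V(\tilde V^T\Delta\tilde V)^{-1}\mathbf e_1$ is hidden and satisfies $\tilde V^Ty=\mathbf e_1$. So $y=\tilde v+\tau_1w$, with $w$ a unit vector orthogonal to $\tilde V$.

Since $\Delta^2=(1+\tau^2)\Delta$,

$$1+\tau_1^2=\|y\|^2=(1+\tau^2)(1+O(\tau^2\zeta)).$$

This gives $\tau_1=(1+O(\varepsilon))\tau$. All entries of $y$ and $\tilde v$ are $O(\sqrt{m/n})=O(\varepsilon\tau)$, so $w_1=O(\varepsilon)$.

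Finally, w.h.p. the first row has more than $k$ unobserved entries. There is then a nonzero hidden vector orthogonal to $\tilde V$. Adding a suitable multiple of it to $y$ gives any $\tau_2\ge\tau_1$. $\blacksquare$

## References

[1] H. S. Fazael Ardakani, N. Rahmani, and S. Daei, "Multi-weight matrix completion with arbitrary subspace prior information," arXiv:2111.00235, 2021.

[2] A. Eftekhari, D. Yang, and M. B. Wakin, "Weighted matrix completion and recovery with prior subspace information," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[3] A. Aravkin, R. Kumar, H. Mansour, B. Recht, and F. J. Herrmann, "Fast methods for denoising matrix completion formulations, with applications to robust seismic data interpolation," *SIAM J. Sci. Comput.*, vol. 36, 2014.

[4] E. J. Candès and B. Recht, "Exact matrix completion via convex optimization," *Found. Comput. Math.*, vol. 9, 2009.

[5] H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, and B. Zhou, "Achieving order-optimal matrix completion via nuclear norm minimization," arXiv:2612.05894, 2026.

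[6] E. Hariri, "Optimal matrix completion," arXiv:2611.40571, 2026.

[7] O. López, "Near-optimal weighted matrix completion," arXiv:2203.16446, 2022.

[8] S. Daei, A. Amini, and F. Haddadi, "Optimal weighted low-rank matrix recovery with subspace prior information," arXiv:1809.10356, 2018.

[9] S. Bhojanapalli and P. Jain, "Universal matrix completion," in *Proc. ICML*, 2014.

[10] Y. Chen, S. Bhojanapalli, S. Sanghavi, and R. Ward, "Completing any low-rank matrix, provably," *J. Mach. Learn. Res.*, vol. 16, 2015.

[11] S. Wang, T. Zhang, and Z. Zhang, "Adjusting leverage scores by row weighting: A practical approach to coherent matrix completion," arXiv:1412.7938, 2014.

[12] D. L. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, vol. 22, 2009.

[13] B. Recht, W. Xu, and B. Hassibi, "Null space conditions and thresholds for rank minimization," *Math. Program.*, vol. 127, 2011.

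[14] D. Gross, "Recovering low-rank matrices from few coefficients in any basis," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[15] S. Parrott, "On a quotient norm and the Sz.-Nagy–Foiaş lifting theorem," *J. Funct. Anal.*, vol. 30, 1978.

[16] C. Davis, W. M. Kahan, and H. F. Weinberger, "Norm-preserving dilations and their applications to optimal error bounds," *SIAM J. Numer. Anal.*, vol. 19, 1982.

[17] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[18] E. J. Candès, X. Li, Y. Ma, and J. Wright, "Robust principal component analysis?" *J. ACM*, vol. 58, 2011.
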